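# On the trade-off between messages and bits for consensus in asynchronous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the communication needed to compute a $b$-bit aggregate, such as a sum or a maximum, deterministically on static asynchronous networks of arbitrary connected topology. The $n$ nodes know $n$, can tell their links apart, and initially know only their own identifiers, which come from a polynomial range of size at least $n^{1+\varepsilon}$. For local broadcast we find the entire trade-off. Given $\rho n\log n$ messages, with $\rho$ at least a suitable constant, $\Theta(n\log^2 n/\log\min\{\rho,\log n\}+nb)$ bits are necessary and sufficient, and every point of this curve is attained in optimal time $O(n)$. Hence, for $b=o(\log^2 n)$, no algorithm is optimal in both messages and bits. For directional communication on graphs with at most $m$ edges, $n\le m\le n^{2-\varepsilon}$, the bit complexity is $\Theta(m\log n+n\log^2 n/\log\log n+nb)$. Without the term $nb$, the same bounds hold for leader election.

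## I. Introduction

A team of robots that must agree on a sum, a maximum or a leader pays for every message it sends and for every bit in that message. Rossi and Pavone [1] asked how small these costs can be, and whether a single algorithm can minimize them together with the running time. For static networks their answer is a variant of the Gallager–Humblet–Spira (GHS) algorithm [2], [3]. Under local broadcast it uses $O(n\log n)$ messages and $O(n\log^2 n+nb)$ bits on $b$-bit inputs. Their matching lower bound on bits assumes that every message carries a unique identifier (UID), and its main term is the message bound multiplied by $\log n$. It leaves open how much information consensus itself requires.

Two scenarios show why this matters. A packet radio attaches an address to each transmission, so a very short payload saves little. Agents whose links are separated by frequency or spreading code need no address, and they may profit from sending many short messages. We cover both cases by charging an overhead of $h\ge1$ bits per message.

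Lower bounds on messages are classical [4]–[6], but less is known about bits. On rings, lower bounds of order $n\log n$ were proved in [7], [8], and randomized algorithms elect a leader with that many bits in expectation [9]. The closest result to ours is the recent paper [10]. It gives matching bounds for deterministic leader election on *oriented rings*, which amount to $\Theta(n\log^2 n/\log\log n)$ bits for UIDs of $O(\log n)$ bits. This order of growth is therefore due to [10]. That paper also covers smaller UID ranges than we do, and its algorithm needs only messages without content. Its lower bound is stated for algorithms that are correct on rings of all sizes.

We make three contributions.

1. We determine the trade-off between messages and bits under local broadcast. The $n\log^2 n$ bound of [1] holds for every message-optimal algorithm, whatever its messages contain, but other algorithms beat it.
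2. We give bit-optimal algorithms for *arbitrary topologies*. Under local broadcast they also run in linear time. To our knowledge, they are the first deterministic asynchronous algorithms that use $o(n\log^2 n)$ broadcast bits on all connected graphs.
3. We prove the lower bounds for nodes that know $n$ *exactly*, for every large $n$, and for every consensus function in the sense of [1]. Exact knowledge of $n$ is a real obstacle: when $n$ is prime, no ring consists of several equally long segments of more than one node.

Table I summarizes the results. Logarithms are binary, and we write throughout
$$L=\log n,\qquad \Phi(n,h)=\frac{nL\,(h+L)}{\log(2+L/h)}.$$

| Communication | Quantity minimized | Optimal order |
|---|---|---|
| Local broadcast | bits | $nL^2/\log L+nb$ |
| Local broadcast | bits, given $\rho nL$ messages | $nL^2/\log\min\{\rho,L\}+nb$ |
| Local broadcast | cost with overhead $h$ | $\Phi(n,h)+nb$ |
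| Directional | bits | $mL+nL^2/\log L+nb$ |
| Directional | cost with overhead $h$ | $m(h+L)+\Phi(n,h)+nb$ |

*Table I. Deterministic worst-case complexity of $b$-bit aggregates in the model of Section II. Here $\rho$ exceeds a constant and $n\le m\le n^{2-\varepsilon}$. The broadcast bounds are attained in time $O(n)$. Setting $h=L$ recovers the byte bounds of [1].*

Section II fixes the model. Section III proves the lower bounds, and Section IV matches them. Section V lists what remains open.

## II. Problem Setup

### A. Agent model

Fix constants $0<\varepsilon\le1/2$ and $\kappa\ge1+\varepsilon$. The nodes have distinct UIDs in $\{1,\dots,N\}$, where $n^{1+\varepsilon}\le N\le n^\kappa$. We assume that $n$ is large. This threshold and all implied constants depend only on $\varepsilon$ and $\kappa$.

All nodes run the same deterministic program. Initially a node knows $n$, $N$, its UID, its input and its ports. A *step* is the sending or the receipt of one message, followed by local computation. The state of a node determines whether it has a message to send, and which one. Decisions are irrevocable, and there are no clocks.

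### B. Network model

The network is a static, connected, undirected graph. Each link consists of two reliable FIFO channels. An execution is *fair* if every pending send is eventually performed and every message is eventually received. A configuration is *quiescent* if no send is pending and all channels are empty.

### C. Model of computation

A *$b$-bit aggregate* is a function $f(x)=x_1*\dots*x_n$, where $*$ is a commutative and associative operation on $\{0,1\}^b$, $b\ge1$, with an identity element. Examples are MAX, MIN and addition modulo $2^b$. Exact sums and averages reduce to the last example with $b+\lceil L\rceil$ bits. In every fair execution, every node must decide $f(x)$.

Our main lower bounds need less. Call $f$ *sensitive* if there is a value $a$ such that $f(a,\dots,a)$ can be changed by altering any one chosen argument. Aggregates are sensitive, and so are all consensus functions as defined in [1].

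In *leader election*, exactly one node must declare itself elected.

### D. Model of communication

A message is a nonempty bit string, and its receiver sees the port on which it arrives. A *directional* message travels on one link. A *local broadcast* travels on all links of the sender and is counted once.

### E. Complexity measures

A message of $k$ bits has *cost* $h+k$. An execution with $M$ messages and $B$ bits thus costs $hM+B$, which for $h=1$ lies between $B$ and $2B$. To measure time, all nodes start together, local steps are instantaneous, and each message takes at most one time unit. All measures are worst cases over networks, UIDs, inputs and fair executions.

## III. Lower Bounds on Messages and Bits

Fix $h\ge1$ and a directional algorithm that elects a leader or computes a sensitive function on some class of $n$-node networks. Call these networks *admissible*. Until Section III-D, every input equals the value $a$ from the definition of sensitivity. We will also run the program, still with parameter $n$, on smaller networks. There it need not be correct, but its steps are well defined. Set
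$$\beta=\max\{\varepsilon L/2000,\;h/2\},\qquad q=\lfloor\beta/h\rfloor,\qquad K=\lfloor n^{\varepsilon/100}\rfloor .$$

### A. Splicing executions

We use the cut-and-paste method of [4], [7], [8], [11], in a form that records how many messages cross each cut.

Take a connected network, a starting configuration and a budget $Q$. Follow a fair continuation, and stop just before the first send that would raise the cost of the continuation above $Q$. The result is a *run*. If such a send exists, it is the *overflow* and the run is *busy*. Otherwise the run ends in a quiescent configuration and is *quiet*.

Mark one or two links as *cuts*, each with a label and an orientation. The components left by deleting the cuts are *blocks*. We require each block to contain exactly one head of a cut, its *entry*, and exactly one tail, its *exit*. The *type* of a block is the label of its entry. A cut is *light* if the messages sent on it during the run cost at most $\beta$.

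The *transcript* lists, in order, the sends and receipts of the messages sent on the cuts during the run. It includes their labels, directions and contents. Messages that were already in transit at the start are not listed. When all cuts are light, the *color* of the run records:

- its transcript, and whether it is quiet or busy;
- which type of block spends more, overflow included, with ties broken arbitrarily;
- which types of block end with an elected node.

Such a transcript has at most $4q$ entries. A $k$-bit message contributes at most $6+2k\le6(h+k)$ bits to its description, so $12\beta$ bits describe it. If $\beta=h/2$, it is empty. Hence there are at most $32n^{0.006\varepsilon}\le K$ colors.

A *chain* is a sequence $B_1,\dots,B_k$ of blocks with disjoint UIDs, taken from runs of one color. We require that the exit cut of $B_i$ and the entry cut of $B_{i+1}$ have the same label and the same starting channel contents. We join these two ports by a link, and start every node and channel as in its own run. The chain is *closed* if $B_k$ is joined to $B_1$ in the same way. A block *replays* if it performs exactly its steps from its own run.

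**Lemma III.1 (Splicing).**

(a) *A closed chain has an execution in which all blocks replay. If the color is quiet, this execution ends in a quiescent configuration.*

(b) *A chain of $k\ge8q+3$ blocks has an execution in which $B_1$ and $B_k$ take no step and at least $k-8q-2$ consecutive blocks replay.*

*Proof.* Let the transcript have $t\le4q$ entries. Divide each run into $t+1$ stages, so that stage $j\le t$ ends with entry $j$. Schedule the chain stage by stage, with each block performing its own steps of the current stage.

Only receipts on the joining links need justification. The sequence of messages arriving at a port consists of the starting contents of the channel, followed by the messages listed in the transcript. Both parts agree with the receiver's own run. Moreover, a listed message received in stage $j$ is sent by the adjacent block in an earlier stage. So every step is legal.

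If the runs are quiet, each block receives all these messages and ends with empty internal channels and no pending send. This proves (a).

For (b), let $B_i$ take part in stage $j$ only if $j<i<k+1-j$. Its neighbors then took part in all earlier stages, so its steps are again legal. The blocks with $t+1<i<k-t$ replay. ∎

**Lemma III.2 (Long chains are busy).** *Suppose a closed chain forms an admissible network and its starting configuration is reachable. Suppose also that the starting configuration of some $8q+3$ or more consecutive blocks can be reached while a node $v$ outside them takes no step. Then the color is busy.*

*Proof.* If the color is quiet, Lemma III.1(a) yields a complete fair execution.

For leader election, note that the chain has at least four blocks, so each type occurs at least twice. The number of elected nodes is then zero or at least two, a contradiction.

For a sensitive function, every node ends in a state in which it has decided $f(a,\dots,a)$. By Lemma III.1(b), some node reaches that state in an execution in which $v$ takes no step. This execution remains legal if we alter the input of $v$ so as to change $f$. It extends to a fair execution with a wrong decision. ∎

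### B. Rings

The following lemma lets us assemble a ring of exactly $n$ nodes.

**Lemma III.3 (Cycles of prescribed composition).** *Let $w\ge2$, $J=5000K^5$ and $D=32K^2w$. Let $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_J$ be disjoint sets of size $D$. Suppose at least three quarters of the pairs in $\mathcal X\times\bigcup_j\mathcal Y_j$ are edges, each with one of $K$ colors. Then there are $j\ne j'$ with the following property. For all integers $g,g'\ge1$ with $g+g'\le w$, some monochromatic cycle consists of $g$ vertices of $\mathcal Y_j$, $g'$ vertices of $\mathcal Y_{j'}$ and $g+g'$ vertices of $\mathcal X$.*

*Proof.* Recall that a graph with $e>0$ edges and at most $2D$ vertices has a subgraph of minimum degree at least $e/(2D)$.

For at least $J/2$ indices $j$, at least half of $\mathcal X\times\mathcal Y_j$ consists of edges. For each such $j$, some color $c_j$ has at least $D^2/(2K)$ edges there. These edges contain a subgraph of minimum degree at least $D/(4K)$. Pick a vertex $z_j\in\mathcal Y_j$ of this subgraph. Its neighbors meet at least $D^2/(16K^2)$ edges of the subgraph. Those edges contain a graph $\Gamma_j$ of minimum degree at least $w$, and every $\mathcal X$-vertex of $\Gamma_j$ is joined to $z_j$ in color $c_j$.

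Each $\Gamma_j$ supplies at least $w^2/2$ triples $(c_j,u,u')$, where $u\ne u'$ are $\mathcal X$-vertices of $\Gamma_j$. Since $Jw^2/4>KD^2$, two indices $j\ne j'$ supply the same triple.

Choose a path $P$ in $\Gamma_j$ that starts at $u$, ends in $\mathcal X$ and has $g$ vertices in $\mathcal X$. Choose $P'$ in $\Gamma_{j'}$ likewise, starting at $u'$ and with $g'$ vertices in $\mathcal X$. As the minimum degrees are at least $g+g'$, the paths can be chosen greedily to be disjoint and to avoid $z_j$ and $z_{j'}$. The required cycle is $P,z_j,P',z_{j'}$. ∎

Now suppose that all $n$-node rings are admissible. A *segment* is a sequence of nodes of degree two, linked from left to right, with its two outer ports unattached. An *open execution* of a segment starts from the initial states and has no receipt at the outer ports. It remains legal in any longer segment or ring that contains the segment.

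Let $\mathsf E(U,\ell,C)$ be the following statement: *from every set of $U$ UIDs one can form a segment of $\ell$ nodes that has an open execution of cost at least $C$.* Put
$$s=16q+8,\qquad W=\lceil n^{1+\varepsilon/2}\rceil.$$

**Lemma III.4 (Amplification).** *If $n^{1/10}\le\ell\le n^{1/3}$, then $\mathsf E(U,\ell,C)$ implies*
$$\mathsf E\bigl(U+W,\ s\lfloor\ell(1+1/L)\rfloor,\ s(C+\beta\ell/64)\bigr).$$

*Proof.* Take $w=\lceil n/\ell\rceil$, and take $J,D$ as in Lemma III.3. The prime number theorem, in the form $\pi(x)=\mathrm{li}(x)+O(xe^{-c\sqrt{\ln x}})$ [12], gives $\Omega(\ell/L^2)$ primes in $[2\ell,2\ell+\ell/L]$. Choose $J$ of them, $p_1,\dots,p_J$.

*Pieces.* From the given $U+W$ UIDs, extract $(J+1)D$ disjoint segments of length $\ell$. Each comes with a fixed open execution of cost at least $C$, which we call its *history*. Put $D$ of the segments in $\mathcal X$ and $D$ in each $\mathcal Y_j$. Extend those in $\mathcal Y_j$ to length $p_j-\ell$ with fresh nodes that take no step in the history. This uses $O(K^7n)\le W-n$ UIDs, so the hypothesis applies at every extraction.

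*Colors.* For $X\in\mathcal X$ and $Y\in\mathcal Y_j$, close $XY$ into a ring of $p_j$ nodes. Perform both histories, and from the resulting configuration take a run with budget $Q=\beta\ell/8$.

Call $i\in\{1,\dots,\ell-1\}$ *bad* for this pair if the run spends more than $\beta$ on the $i$th link of $X$ or on the $i$th link of $Y$. At most $\ell/8\le(\ell-1)/4$ indices are bad for any one pair. Hence a single index $i$ is good for at least three quarters of all pairs. For those pairs, take the two $i$th links as cuts, labelled $\mathcal X$ and $\mathcal Y$ and oriented rightwards. Give each such pair the color of its run.

*An admissible ring.* Let $j,j'$ be given by Lemma III.3. The primes $p_j,p_{j'}$ are distinct and their product is less than $n$. Thus $n=gp_j+g'p_{j'}$ for some $g,g'\ge1$, and necessarily $g+g'\le w$. Concatenating the pieces along the monochromatic cycle gives a ring $X_1Y_1X_2Y_2\cdots$ of exactly $n$ nodes.

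After all histories are performed, this ring is a closed chain. The block from the cut of $X_k$ to the cut of $Y_k$ comes from the run of $(X_k,Y_k)$. The next block comes from the run of $(X_{k+1},Y_k)$. Their starting contents agree, because the contents of a cut depend only on the history of the piece that contains it.

The ring has more than $s$ pieces. Select $s$ consecutive ones. They contain $s-1$ whole blocks, whose starting configuration is reached by performing only these $s$ histories. By Lemma III.2, the color is busy.

*The new segment.* Keep only the selected pieces. Perform their histories, at cost at least $sC$, and apply Lemma III.1(b). At least $s-8q-3\ge s/2$ consecutive blocks replay, so at least $s/4$ of them have the type that spends more. Let each of these also perform the overflow of its run, if that send belongs to it. Each has then spent more than $Q/2$. The total cost is at least
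$$sC+sQ/8=s(C+\beta\ell/64).$$
Pad the segment with idle nodes to the stated length. ∎

**Proposition III.5 (Lower bound on rings).** *Under either communication scheme, electing a leader or computing a sensitive function on $n$-node rings has cost $\Omega(\Phi(n,h))$.*

*Proof.* On a ring, a broadcast can be replaced by two directional messages, so it suffices to treat the directional case.

Start from the trivial statement $\mathsf E(n,\lceil n^{1/10}\rceil,0)$, and apply Lemma III.4 a total of $k=\lfloor L/(5\log 2s)\rfloor$ times. Each application multiplies the length by at most $2s$, so all lengths are at most $2n^{3/10}\le n^{1/3}$. The successive costs $C_j$ and lengths $\ell_j$ satisfy
$$\frac{C_{j+1}}{\ell_{j+1}}\ge\frac{C_j/\ell_j+\beta/64}{1+1/L}.$$
Since $k\le L$, we obtain $C_k/\ell_k\ge k\beta/(64e)$.

Because $2n+kW\le N$, there are $\lfloor n/\ell_k\rfloor$ disjoint segments of the final kind. Place them in an $n$-node ring and perform their open executions. The cost is $\Omega(nk\beta)$. Finally, $\beta=\Omega(h+L)$ and $\log 2s=O(\log(2+L/h))$. ∎

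### C. Graphs with many edges

We use a theorem of Erdős and Graham [13]: if $t\ge2$ distinct positive integers are at most $x$ and have greatest common divisor one, then every integer larger than $2x^2/t$ is a sum of them, with repetitions allowed.

**Proposition III.6 (Lower bound per edge).** *Let $n\le m\le n^{2-\varepsilon}$. Under directional communication, electing a leader or computing a sensitive function on connected graphs with $n$ nodes and at most $m$ edges has cost $\Omega(m(h+L))$.*

*Proof.* Put $d=\lfloor m/n\rfloor$ and $\ell=3\lceil n^{1-\varepsilon}\rceil$. For a prime $p\in(\ell,2\ell]$, a *$p$-gadget* is the graph on $\mathbb Z_p$ that joins $x$ to $x\pm1,\dots,x\pm d$, with any assignment of distinct UIDs. It has $dp$ edges and no bridge.

For each gadget, take a run from the initial configuration with budget $\beta dp$. Some link is light, and we make it the only cut. This gives every gadget a color.

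For each $p$ there is a color $c_p$ such that no set of $n$ UIDs meets all $p$-gadgets of color $c_p$. Otherwise a set of at most $Kn\le N-p$ UIDs would meet all $p$-gadgets, which is impossible.

Some color equals $c_p$ for $t=\Omega(\ell/(KL))$ primes $p$. Since $2(2\ell)^2/t=O(\ell KL)=o(n)$, the integer $n$ is a sum of such primes. Choose gadgets of this color and of these sizes one after another, with disjoint UIDs, and join them into a closed chain.

The chain is connected and has $n$ nodes and $dn\le m$ edges. It has at least $n/(2\ell)\ge8q+4$ blocks, so the color is busy by Lemma III.2. Let all blocks replay and then perform their overflows. The cost exceeds $\beta dn=\Omega(m(h+L))$. ∎

### D. Input size

**Proposition III.7.** *Under either communication scheme, computing a $b$-bit aggregate on rings requires $\Omega(nb)$ bits.*

*Proof.* We may assume directional communication and, by Proposition III.5, that $b\ge2$. Give one node the input $x$ and all others the identity, and fix a fair execution for each $x$.

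For each other node, its sequence of steps determines $x$. That sequence can be described with $O(1)$ bits per bit sent or received. At least half of the $2^b$ descriptions have length at least $b-1$. Average over $x$ and sum over the nodes, noting that each message is counted at most twice. ∎

## IV. Tightness of the Lower Bounds

As in [2], we merge rooted trees, called *fragments*. Large fragments wait for small ones, an idea used in [3], [14], [15]. In GHS, spreading one UID through each fragment guarantees only that the minimum fragment size doubles. We spread an *encoding* of the UID one symbol at a time, and merge after every symbol. For the same order of bits, the minimum size then grows by a factor $r$.

Let $2\le r\le\sqrt L$ be an integer. We use a Reed–Solomon code [16]. Regard a UID $u$ as a polynomial of degree less than $r$ over a field with at least $3r$ elements, each described by $O(L/r+\log r)$ bits. Let $c_1(u),\dots,c_{3r}(u)$ be its values at $3r$ fixed points, compared as binary numbers. The encodings of distinct UIDs differ in more than $2r$ positions.

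### A. Growing fragments

The procedure $\mathrm{Grow}(H,r,S,P)$ acts on a graph $H$, which need not be connected. It starts from a spanning forest of $H$ whose fragments have at least $S$ nodes each. Put $S_j=Sr^j$. We describe the procedure for local broadcast on $H$, after neighbors have exchanged UIDs.

**Operations.** The procedure is a fixed sequence of operations. In each operation, every participating node sends exactly one message, and every node reads the messages of its participating neighbors. In a *downcast*, a node sends after hearing from its parent. In an *upcast*, it sends after hearing from its children.

All nodes participate initially. Every change in participation is announced in a downcast, which the neighbors overhear. Each node therefore knows whose messages to wait for, and FIFO order tells it which operation a message belongs to. No sequence numbers are needed. By induction, all operations complete in every fair execution.

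**Hooking.** Suppose some ports leading to other fragments are marked. A fragment *hooks* through one of them in three operations.

1. Each node lists the UIDs of the tree neighbors that it has not listed before. The order of listing gives each tree neighbor a local number.
2. An upcast reports which subtrees contain a marked port.
3. If there is a marked port, a downcast selects a path from the root to it. Each node of the path names the next by its local number, and the last names the outside neighbor by its UID. Each node of the path takes the node it named as its new parent.

If the hooks form no cycle of fragments, the result is a rooted forest. Its roots are those of the fragments that did not hook.

**Phases.** There are $P$ phases, and all fragments are *due* in phase 1. Phase $j$ has three parts.

1. *Census.* Each due fragment counts its nodes by an upcast. It downcasts the least $j'\ge j$ for which its size is below $S_{j'}$. If $j'>j$, it becomes due in phase $j'$ and stays silent until then. Otherwise it becomes *active* and is called an *atom* of the phase.

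2. *Coded merging.* For $t=1,\dots,3r$:
   - Each active fragment downcasts the symbol $c_t(u)$, where $u$ is the UID of its current root.
   - Each active fragment that is adjacent to an active fragment with a larger symbol hooks to one such fragment.
   - Each resulting active fragment counts its atoms by an upcast, truncating counts at $r+1$, and downcasts the result. If it has more than $r$ atoms, it becomes inactive and due in phase $j+1$.

3. *Clean-up.* Each fragment that is still active hooks to an inactive neighbor, if it has one. It adopts the phase in which that neighbor is due, by a downcast from the hooking node. If it has no inactive neighbor, it downcasts that it is *finished*.

Hooks never form a cycle, since they lead either to larger symbols or to inactive fragments.

**Lemma IV.1 (Growth).** *After phase $j$, every finished fragment spans a component of $H$, and every other fragment has at least $S_j$ nodes.*

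*Proof.* We first show that no two fragments that are active after coded merging are adjacent. Suppose $A$ and $A'$ are such a pair, with roots $u$ and $u'$. These two nodes were roots throughout the coded merging. At each iteration, the connected set $A\cup A'$ was a union of active fragments.

Whenever $c_t(u)\ne c_t(u')$, two adjacent fragments inside $A\cup A'$ hold different symbols. The one with the smaller symbol then hooks. Its target also lies in $A\cup A'$, because fragments never split. So the number of fragments inside $A\cup A'$ decreases in more than $2r$ iterations. But $A\cup A'$ contains at most $2r$ atoms, a contradiction.

It follows that a fragment that finishes has no neighbor outside itself.

The size bound follows by induction on $j$. A fragment postponed beyond phase $j$ by a census has at least $S_j$ nodes. So does a fragment with more than $r$ atoms, since each atom has at least $S_{j-1}$ nodes. Every other unfinished fragment has hooked to one of these. ∎

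**Lemma IV.2 (Complexity of growth).** *Under local broadcast on $n$ nodes, $\mathrm{Grow}(H,r,S,P)$ uses $O(nrP)$ messages, $O(nLP)$ bits and time $O(n+r^2PS_P)$.*

*Proof.* Each phase has $O(r)$ operations, which gives the message bound.

In one phase, the symbols, counters, flags and phase numbers take $O(L+r\log r)=O(L)$ bits per node. A local number has length logarithmic in the sender's tree degree. These degrees sum to less than $2n$, so local numbers take $O(n)$ bits per operation. UIDs are sent $O(1)$ times per tree edge over the whole procedure, for $O(nL)$ bits in total.

An operation ends at most $O(k)$ time units after the previous one, where $k$ is the size of its largest participating tree. Operations with $k<rS_P$ contribute $O(r^2PS_P)$ in total.

A tree with at least $rS_P$ nodes can participate only in an atom count or in a census. The atom count makes it inactive, and the census postpones it beyond phase $P$. Each node therefore belongs to such a participating tree in at most four operations. Hence the remaining operations contribute $O(n)$. ∎

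### B. Local broadcast communication

**Proposition IV.3.** *For every integer $2\le r\le\sqrt L$, a local broadcast algorithm elects a leader on every connected $n$-node graph in time $O(n)$, with $O(nrL/\log r)$ messages and $O(nL^2/\log r)$ bits. A $b$-bit aggregate is computed within the same bounds with $O(nb)$ further bits.*

*Proof.* The election on the network $G$ has three stages.

First, starting from single nodes, run $\mathrm{Grow}(G,r,1,P)$ with $P=\lfloor\log_r(n/L^2)\rfloor$. Since $r^2P\le L^2$, this takes time $O(n)$. Its messages and bits are within the stated bounds. Afterwards every fragment has at least $n/L^3$ nodes.

Second, run $\mathrm{Grow}(G,2,n/L^3,\lfloor\frac52\log L\rfloor)$. Its final threshold lies between $n/(2\sqrt L)$ and $n/\sqrt L$. It takes time $O(n)$, $O(n\log L)$ messages and $O(nL\log L)$ bits. At most $2\sqrt L$ roots remain.

Third, the roots run the echo algorithm with extinction [17]. Each root starts a wave labelled by its UID. A node joins every wave whose label exceeds all labels it has seen, and broadcasts that label together with the UID of its parent in the wave. It broadcasts a labelled echo once all its neighbors have joined its current wave and all its children have echoed.

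Only the wave with the largest label completes. It does so in time $O(n)$, and yields a leader and a spanning tree. This stage uses $O(n\sqrt L)$ messages of $O(L)$ bits, which is again within the bounds.

An upcast and a downcast on the spanning tree then compute the aggregate. ∎

**Theorem IV.4 (Complexity under local broadcast).** *In the model of Section II, consider a $b$-bit aggregate on connected $n$-node graphs.*

(a) *For every $h\ge1$, the optimal cost is $\Theta(\Phi(n,h)+nb)$.*

(b) *Every algorithm needs $\Omega(nL)$ messages. There is a constant $\rho_0\ge2$ such that, for every $\rho\ge\rho_0$, the optimal number of bits among algorithms with at most $\rho nL$ messages is*
$$\Theta\!\left(\frac{n\log^2 n}{\log\min\{\rho,\log n\}}+nb\right).$$

*All upper bounds are attained in time $O(n)$. The same statements hold for leader election without the term $nb$.*

*Proof.* The lower bound in (a) follows from Propositions III.5 and III.7. For the upper bound, apply Proposition IV.3 with $r=\max\{2,\lfloor\sqrt{L/h}\rfloor\}$. Then $rh=O(h+L)$ and $\log r=\Theta(\log(2+L/h))$.

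For the upper bound in (b), choose $C\ge1$ so that Proposition IV.3 uses at most $CrnL$ messages. Take $\rho_0=2C$ and $r=\lfloor\min\{\rho/C,\sqrt L\}\rfloor$.

For the lower bounds in (b), let $M$ and $B$ be the worst-case numbers of messages and bits on rings with all inputs equal to $a$. If $M$ is finite, there are only finitely many such executions, so $B$ is finite. The proof of Proposition III.5 gives a constant $c>0$ such that
$$hM+B\ge c\,\Phi(n,h)\qquad\text{for all }h\ge1 .$$
Letting $h\to\infty$ gives $M=\Omega(nL)$.

Now suppose $M\le\rho nL$. Choose a constant $C'\ge1$ such that $\log(2+C'\rho^2)\le cC'\rho/2$ for all $\rho\ge2$. If $C'\rho^2\le L$, take $h=L/(C'\rho^2)$. This gives
$$B\ge\frac{c\,nL^2}{\log(2+C'\rho^2)}-\frac{nL^2}{C'\rho}=\Omega\!\left(\frac{nL^2}{\log\rho}\right).$$
Otherwise $\log\min\{\rho,L\}=\Theta(\log L)$, and the bound follows from $h=1$ and $M\le B$. Proposition III.7 supplies the term $nb$. ∎

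Thus an algorithm with $O(n\log n)$ messages needs $\Omega(n\log^2 n)$ bits. Conversely, for $b=O(\log n)$, an algorithm within a constant factor of the bit optimum needs $\Omega(n\log^{1+\delta}n)$ messages, where $\delta>0$ depends on that factor.

### C. Directional communication

Sending the symbols across every link in every phase would now be too expensive. We instead introduce the links one matching at a time.

**Theorem IV.5 (Complexity under directional communication).** *In the model of Section II, let $n\le m\le n^{2-\varepsilon}$ and $h\ge1$. On connected graphs with $n$ nodes and at most $m$ edges, the optimal cost of a $b$-bit aggregate is*
$$\Theta\bigl(m(h+L)+\Phi(n,h)+nb\bigr).$$
*The upper bound holds for every $m\ge n$. The same statements hold for leader election without the term $nb$.*

*Proof.* The lower bound follows from Propositions III.5–III.7. If $m\ge nL$, GHS builds a rooted spanning tree with $O(m+nL)$ messages of $O(L)$ bits [2], which suffices. So assume $m<nL$. Put $d=\lceil m/n\rceil$, and choose $r$ as in Theorem IV.4(a).

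*Reducing degrees.* Each node $v$ simulates a path of $\lceil\deg(v)/d\rceil$ virtual nodes, each holding at most $d$ of its ports. The virtual graph has at most $3n$ nodes and $O(m)$ edges. Its degrees are at most $\Delta=d+2=O(L)$, and its UIDs have $O(L)$ bits.

*Forming matchings.* Order the edges lexicographically by the UIDs of their ends. Each node treats its edges in this order. On its current edge it sends a bit mask of the matchings it already uses, and waits for the mask from the other end. Both ends then assign the edge to the first matching that appears in neither mask. The first unassigned edge can always proceed. We obtain at most $2\Delta-1$ matchings, at cost $O(m(h+L))$.

*Merging.* Start from single nodes. For each matching in turn, let $H$ be the union of that matching and the current forest, and run $\mathrm{Grow}(H,r,1,\lceil\log_r4n\rceil)$. The final threshold exceeds the number of nodes. By Lemma IV.1, the new fragments therefore span the components of $H$. After the last matching we have a rooted spanning tree.

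Each broadcast is replaced by one message on each port of $H$. A neighbor is now named by a flag on its port, so the lists of UIDs are omitted. A fragment of $k$ nodes has at most $3k$ ports in $H$. A phase consequently costs $O(rh+L)=O(h+L)$ times the number of nodes that are due in it.

*Counting due phases.* Define the *level* of a node as $\lfloor\log_r k\rfloor$, where $k$ is the size of its fragment. Levels never decrease. If a node is active in phase $j$, its fragment has fewer than $r^j$ nodes at that census. It has at least $r^j$ nodes at its next census in the same call, if there is one, so its level rises. If a census postpones the node, then at its next census it either becomes active or has a higher level.

Hence, among any three consecutive censuses of a node in one call, its level rises between the first and the third. Over all calls, a node is therefore due $O(\Delta+\log_r n)$ times. The total cost is
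$$O\bigl(n(d+L/\log r)(h+L)\bigr)=O\bigl(m(h+L)+\Phi(n,h)\bigr).$$

The node that simulates the root is the leader. To compute an aggregate, give each input to one virtual node and the identity to the others. An upcast and a downcast then cost $O(n(h+b))$. ∎

## V. Discussion and conclusions

Under local broadcast, the optimal time $\Theta(n)$ of [1] is compatible with every achievable combination of messages and bits, up to constant factors. Messages and bits, however, compete with each other. When the overhead per message is of order $\log n$ or more, the GHS-based scheme of [1] has optimal cost. When the overhead is $o(\log n)$ and $b=o(\log^2 n)$, it is better to send more and shorter messages.

Several questions remain open. Our algorithms keep state for each neighbor, and we do not claim the storage bound $O(\log n+b)$ considered in [1]. We proved linear time only for local broadcast. The bound of $\log n$ bits per edge stops at $m=n^{2-\varepsilon}$, and our lower bounds do not cover UID ranges of size $n^{1+o(1)}$. Finally, the lower bounds concern deterministic asynchronous algorithms, and the upper bounds assume static, reliable links. The corresponding trade-off for networks with failures or changing links is not settled here.

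## References

[1] F. Rossi and M. Pavone, "On the fundamental limitations of performance for distributed decision-making in robotic networks," arXiv:1409.4863, 2014.

[2] R. G. Gallager, P. A. Humblet, and P. M. Spira, "A distributed algorithm for minimum-weight spanning trees," *ACM Trans. Program. Lang. Syst.*, vol. 5, 1983.

[3] B. Awerbuch, "Optimal distributed algorithms for minimum weight spanning tree, counting, leader election, and related problems," in *Proc. STOC*, 1987.

[4] J. E. Burns, "A formal model for message passing systems," Tech. Rep. 91, Indiana University, 1980.

[5] G. N. Frederickson and N. A. Lynch, "Electing a leader in a synchronous ring," *J. ACM*, vol. 34, 1987.

[6] E. Korach, S. Moran, and S. Zaks, "Tight lower and upper bounds for some distributed algorithms for a complete network of processors," in *Proc. PODC*, 1984.

[7] H. L. Bodlaender, S. Moran, and M. K. Warmuth, "The distributed bit complexity of the ring: From the anonymous to the non-anonymous case," *Inf. Comput.*, vol. 108, 1994.

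[8] Y. Dinitz, S. Moran, and S. Rajsbaum, "Bit complexity of breaking and achieving symmetry in chains and rings," *J. ACM*, vol. 55, 2008.

[9] K. Abrahamson, A. Adler, R. Gelbart, L. Higham, and D. Kirkpatrick, "The bit complexity of randomized leader election on a ring," *SIAM J. Comput.*, vol. 18, 1989.

[10] "The bit complexity of leader election on oriented rings," arXiv:2612.45251.

[11] D. Angluin, "Local and global properties in networks of processors," in *Proc. STOC*, 1980.

[12] H. L. Montgomery and R. C. Vaughan, *Multiplicative Number Theory I: Classical Theory*. Cambridge University Press, 2007, ch. 6.

[13] P. Erdős and R. L. Graham, "On a linear diophantine problem of Frobenius," *Acta Arith.*, vol. 21, 1972.

[14] F. Chin and H. F. Ting, "An almost linear time and $O(n\log n+e)$ messages distributed algorithm for minimum-weight spanning trees," in *Proc. FOCS*, 1985.

[15] E. Gafni, "Improvements in the time complexity of two message-optimal election algorithms," in *Proc. PODC*, 1985.

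[16] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *J. SIAM*, vol. 8, 1960.

[17] G. Tel, *Introduction to Distributed Algorithms*, 2nd ed. Cambridge University Press, 2000.
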